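\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,graphicx,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{Three Mean-Square Lipschitz Conditions Are Not Enough:\\
$\epsilon^{-4}$ Lower Bounds for High-Dimensional\\ Nonconvex-PL Minimax Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $O(\epsilon^{-3})$ complexity of variance-reduced minimax methods such as DM-GDA rests on four assumptions: each of the two sampled partial gradients is Lipschitz in each of the two variables. We study how far these can be weakened for nonconvex-PL problems with $L$-smooth expected losses, variance $\sigma^2$, initial gaps at most $\Delta$ and condition number $\kappa\ge4$. We prove that no three of the four suffice in mean-square form. If any one is missing, then for small $\epsilon$, in dimension polynomial in $1/\epsilon$, every randomized first-order algorithm needs $\Omega(L\Delta\sigma^2\epsilon^{-4})$ stochastic gradients. This holds even with free communication, reuse of samples and a strongly concave dual. If the missing condition concerns the dual gradient, the bound grows by a factor $\kappa$. If it concerns the primal gradient, we give a decentralized method that matches the bound as $\epsilon\to0$, so that the optimal leading term does not depend on $\kappa$. The lower bounds persist when one of the two within-block conditions is required of every sample. When both are required of every sample, or both hold in mean square and the dimension is fixed, $\tilde O(\epsilon^{-3})$ gradients suffice.
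\end{abstract}

\section{Introduction}
Adversarial training and distributionally robust learning lead to minimax problems whose data are often spread over a network. We consider $m$ clients on a graph $G=(V,E)$ solving
\begin{align}\label{eq:1}
\min_{x\in\R^d}\max_{y\in\R^p}\ f(x,y)=\frac1m\sum_{i=1}^m f^i(x,y),\qquad f^i(x,y)=\E[f^i(x,y;\xi^i)],
\end{align}
where $f$ may be nonconvex in $x$ and satisfies the Polyak-\L ojasiewicz (PL) condition in $y$. The goal is an $\epsilon$-stationary point of $F(x)=\max_y f(x,y)$, that is, an output with $\E\|\nabla F(\hat x)\|\le\epsilon$.

When $m=1$, bounded variance gives complexity $O(\epsilon^{-4})$ \cite{yang}, and smoothness of the sampled gradients improves this to $O(\epsilon^{-3})$ \cite{luo}. When $m\ge2$, the faster rate was obtained for strongly concave duals in \cite{xian}, and Huang and Chen \cite{huang} state it for PL duals with their DM-GDA method. Their Assumption~2 consists of four inequalities, which we call $xx$, $xy$, $yx$ and $yy$. Condition $uv$ says that $\nabla_u f^i(\cdot\,;\xi)$ is Lipschitz in the variable $v$. We call $xx$ and $yy$ the \emph{diagonal} conditions, and $xy$ and $yx$ the \emph{cross} conditions. Each can be required of every sample or only in mean square.

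\begin{table}[t]
\centering
\caption{Stochastic gradient complexity for small $\epsilon$. S: holds for every sample. M: holds in mean square. A dash: assumed only for the expected loss. SC: strongly concave. The two rows of \cite{zwy} concern zero-respecting algorithms. Our lower bounds concern all randomized algorithms and need $\kappa\ge4$ and high dimension.}
\label{tab:1}
\resizebox{\textwidth}{!}{
\begin{tabular}{c|c|c|c|c|c|c}\hline
\textbf{Reference}&$xx$&$xy$&$yx$&$yy$&\textbf{Gradient Complexity}&\textbf{Dual}\\\hline
\cite{yang}&--&--&--&--&$O(\kappa^2\epsilon^{-4})$&PL\\
\cite{zwy}&--&--&--&--&$\Omega(\kappa\epsilon^{-4})$&SC\\
\cite{zwy}&M&M&M&M&$\Omega(\kappa^{3/2}\epsilon^{-3})$&SC\\
DM-GDA \cite{huang}&S&S&S&S&$O(\epsilon^{-3})$&PL\\\hline
Theorems \ref{th:1}, \ref{th:2}&M&--&M&M&$\Theta(\epsilon^{-4})$, free of $\kappa$&PL or SC\\
Theorems \ref{th:1}, \ref{th:2}&--&M&M&M&$\Theta(\epsilon^{-4})$, free of $\kappa$&PL or SC\\
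Theorem \ref{th:1}&M&M&--&M&$\Omega(\kappa\epsilon^{-4})$&PL or SC\\
Theorem \ref{th:1}&M&M&M&--&$\Omega(\kappa\epsilon^{-4})$&PL or SC\\
Theorem \ref{th:3}&M&--&--&M&$\tilde O(\kappa^7\max\{d,p\}^{1/4}\epsilon^{-3})$&PL\\\hline
\end{tabular}}
\end{table}

There are good reasons to expect a cross condition to be redundant. Mixed partial derivatives commute, so $xy$ and $yx$ are equivalent for each sample. Moreover, pure second derivatives control mixed ones up to a logarithm. We show that both arguments fail in mean square, and that the entire gain from variance reduction is lost with them. Throughout, the expected losses are smooth and the variance is bounded. Our contributions are as follows (see Table~\ref{tab:1}).
\begin{itemize}
\item[(1)] For $\kappa\ge4$ and small $\epsilon$, we construct instances of polynomial dimension that satisfy any three of the four conditions in mean square and need $\Omega(L\Delta\sigma^2\epsilon^{-4})$ oracle calls. The bound is $\Omega(\kappa L\Delta\sigma^2\epsilon^{-4})$ if $yx$ or $yy$ is missing. The two cross cases are the main result.
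\item[(2)] If $yx$ and $yy$ hold in mean square, we attain $O(L\Delta\sigma^2\epsilon^{-4})$ up to terms of lower order in $\epsilon$. The first bound in (1) is therefore tight, and the four conditions have unequal prices in $\kappa$.
\item[(3)] For each of the $81$ ways to assume each condition samplewise, in mean square or not at all, we decide whether the dimension-free complexity is $\tilde O(\epsilon^{-3})$ or $\Theta(\epsilon^{-4})$, with all other parameters fixed and $\kappa\ge4$. We also show that high dimension is unavoidable in the cross cases.
\end{itemize}

\section{Related Works}
\subsection{Stochastic Minimization}
The recursive estimators SARAH \cite{sarah} and SPIDER \cite{spider} underlie the $\epsilon^{-3}$ rate. Building on the zero-chains of \cite{carmon}, Arjevani et al.\ \cite{arjevani} proved lower bounds $\Omega(\epsilon^{-4})$ under bounded variance and $\Omega(\epsilon^{-3})$ under mean-square smoothness. We borrow their idea of masking the next link of a chain, and the random embedding with a soft projection from \cite{carmon,arjevani}. For finite sums, Peng et al.\ \cite{peng} showed that samplewise smoothness gives the same stationarity complexity as mean-square smoothness. Our results show that the two notions give different exponents once they are imposed block by block.

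\subsection{Stochastic Minimax Optimization}
For PL duals, Pan and Li \cite{pan} proved the deterministic bound $\Omega(\kappa\epsilon^{-2})$. For strongly concave duals, SAPD+ \cite{sapd} has complexity $O(\kappa\epsilon^{-4})$ for a Moreau-envelope criterion. Lower bounds of that order for zero-respecting algorithms appear in \cite{zwy,zhou,song}, and \cite{wu} studies fresh one-point gradients. Under joint mean-square smoothness, \cite{zwy,song} obtain $\Omega(\kappa^{3/2}\epsilon^{-3})$.

The closest work is that of Zhang, Wu and Yang \cite{zwy}, whose quadratic lifting we use. Their noise lives entirely in the dual block. Thus our $yy$ case essentially extends their bound to randomized algorithms, and our $xx$ case is essentially that of \cite{arjevani}. Noise confined to one block cannot settle the cross cases, for which we know of no earlier lower bound beyond order $\epsilon^{-3}$. Our upper bound combines SPIDER with the envelope analysis of Davis and Drusvyatskiy \cite{dd}.

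\section{Preliminaries}
\subsection{Notations}
We write $z=(x,y)$, $F^*=\inf F$ and $U(x,y)=F(x)-f(x,y)$. The noise of client $i$ is $\mathcal N^i(z)=f^i(z;\xi)-f^i(z)$. Norms are Euclidean or spectral, and $\|X\|_{L^2}^2=\E\|X\|^2$. The letter $C$, and the constants in $O(\cdot)$ and $\Omega(\cdot)$, are universal unless parameters are declared fixed or omitted. The notation $\tilde O$ hides logarithms.

\subsection{Mild Assumptions}
The graph is connected, all sample functions are $C^1$, and $L,\mu,\sigma,\Delta>0$.

\begin{assumption}\label{a:1}
For every $i$, each of $\nabla_xf^i$ and $\nabla_yf^i$ is $L$-Lipschitz in each of $x$ and $y$.
\end{assumption}
\begin{assumption}\label{a:2}
For all $i,z$ and $u\in\{x,y\}$, $\E\nabla_u\mathcal N^i(z)=0$ and $\E\|\nabla_u\mathcal N^i(z)\|^2\le\sigma^2$.
\end{assumption}
\begin{assumption}\label{a:3}
The maximum defining $F$ is attained, and $\|\nabla_yf(z)\|^2\ge2\mu U(z)$ for all $z$. We put $\kappa=L/\mu\ge1$.
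\end{assumption}
\begin{assumption}\label{a:4}
$F(0)-F^*\le\Delta$ and $U(0,0)\le\Delta$.
\end{assumption}

For $u,v\in\{x,y\}$, \emph{condition $uv$ holds in mean square} if
\begin{align}\label{eq:uv}
\|\nabla_uf^i(z;\xi)-\nabla_uf^i(z';\xi)\|_{L^2}\le L\|z-z'\|
\end{align}
for all $i$ and all $z,z'$ that differ only in block $v$. It holds \emph{samplewise} if the same inequality holds for every $\xi$ with the Euclidean norm. These conditions are assumed only where stated.

In one \emph{oracle call}, an algorithm picks a client, a point, and a new or previously used sample of that client. It receives the value and gradient of the sample function. Algorithms may be randomized and adaptive. We count the calls of all clients together, and the lower bounds allow unlimited communication.

\subsection{Useful Lemmas}
Dividing $f$ by $L$, we take $L=1$ in this subsection, in Section~\ref{sec:alg}, in Lemma~\ref{lem:5} and in the proofs of the upper bounds. We use the following known fact \cite{nouiehed,yang}. Under Assumptions~\ref{a:1} and~\ref{a:3}, $F$ is $2\kappa$-smooth and $\nabla F(x)=\nabla_xf(x,y^*)$ for every maximizer $y^*$.

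The function $F+\frac12\|\cdot\|^2$ is a supremum of convex functions. Hence the envelope $P(x)=\min_w\{F(w)+\|w-x\|^2\}$ has a unique minimizer $x^+$, and $\nabla P(x)=2(x-x^+)=\nabla F(x^+)$.

\begin{lemma}\label{lem:1}
Under Assumptions \ref{a:1} and \ref{a:3}, we have $F^*\le P\le F$, $\|\nabla_xU\|^2\le6\kappa U$, and
\begin{gather*}
P(x')\le P(x)+\langle\nabla P(x),x'-x\rangle+\|x'-x\|^2,\\
\langle\nabla P,\nabla F\rangle\ge\tfrac12\|\nabla P\|^2,\qquad\|\nabla F\|\le2\kappa\|\nabla P\|.
\end{gather*}
\end{lemma}
\begin{proof}
The first claim is immediate. The second holds because $U$ is nonnegative and $3\kappa$-smooth in $x$. For the third, use $w=x^+$ in $P(x')$. The last two follow from $\langle x-x^+,\nabla F(x)-\nabla F(x^+)\rangle\ge-\|x-x^+\|^2$ and $\|\nabla F(x)-\nabla F(x^+)\|\le2\kappa\|x-x^+\|$.
\end{proof}

The next lemma describes the obstacle that a hard instance must overcome. Its proof adapts the classical Landau and Marchaud inequalities \cite{devore}.

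\begin{lemma}\label{lem:2}
Let Assumptions \ref{a:1} and \ref{a:2} hold, and let $xx$ and $yy$ hold in mean square. Put $\gamma=1$ if both hold samplewise, and $\gamma=\max\{d,p\}^{1/4}$ otherwise. For every integer $k\ge1$,
\[
\|\nabla\mathcal N^i(z)-\nabla\mathcal N^i(z')\|_{L^2}\le2^{2-k}\sigma+Ck\gamma\|z-z'\|.
\]
\end{lemma}

\section{Hard Instance and Decentralized Method}
\subsection{The Hard Instance}
We build a chain that alternates between two blocks $a$ and $b$. Moving $b$ switches on large noise in the $a$-gradient, while the other three Lipschitz conditions remain true. To get past Lemma~\ref{lem:2}, we spread each $a$-link over many coordinates, and we let the signal and the noise saturate at different scales.

Fix $C^\infty$ nondecreasing functions $\phi:\R\to[-4,4]$ and $\psi:\R\to[0,1]$ as follows. We have $\phi(t)=t$ on $[-3,3]$ and $\phi'\le1$, and $\phi'$ has compact support. We have $\psi=0$ on $(-\infty,\frac14]$ and $\psi=1$ on $[\frac12,\infty)$. Let $K\ge1$, let $q$ be a multiple of $32$, and let $N=q^6$. For $a=(a_1,\dots,a_K)\in(\R^N)^K$ and $b\in\R^K$, with $b_0=1$, define
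\[
s(v)=\frac1N\sum_{j=1}^N\phi(\sqrt Nv_j),\qquad
H(a,b)=-\sum_{k=1}^K\Big[\psi(b_{k-1})\big(4+s(a_k)\big)+\psi(s(a_k))\big(4+\phi(b_k)\big)\Big].
\]

Split $\{1,\dots,N\}$ into $N/q$ groups of size $q$. A sample $\xi$ consists of one uniform index from each group, chosen independently. Put $\zeta_j=q\mathbf 1\{j\in\xi\}-1$ and
\[
n(v;\xi)=\frac qN\sum_{j=1}^N\zeta_j\,\phi\big(\sqrt Nv_j/q\big).
\]
If $j\notin\xi$ and $|v_j|\le3/\sqrt N$, the contributions of $v_j$ to $s$ and to $n$ cancel exactly. We use two types of noise:
\[
\text{type I: } r=n,\qquad\qquad\text{type II: } r=2\phi\big((s+n)/2\big)-s.
\]
In both, $s+r$ is a function of $s+n$. The sample function of the chain is $H(a,b;\xi)=H(a,b)-R(a,b;\xi)$, where
\[
R(a,b;\xi)=\sum_{k=1}^K\chi_k(b)\,r(a_k;\xi),\qquad\chi_k(b)=\psi(b_{k-1})\prod_{l=k}^K(1-\psi(b_l)).
\]

Finally, we hide the coordinates. Let $j$ now range over all scalar coordinates of $(a,b)$. Put $\omega_j=N^{-1/2}$ for coordinates of $a$, and $\omega_j=1$ for those of $b$. Give each $j$ a variable $Z_j\in\R^D$ and a unit vector $u_j\in\R^D$. Write $Z=(A,B)$, according to whether $j$ belongs to $a$ or to $b$. Take $\varrho=C(\sqrt K+q)$ such that $\varrho-3$ bounds $\|\nabla H\|$ and $\|\nabla H(\cdot\,;\xi)\|$ (Appendix~\ref{app:3}). Define
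\begin{gather}
\rho(W)=\frac\varrho3\,\phi\Big(\frac{3\|W\|}\varrho\Big)\frac W{\|W\|},\qquad c_j(Z)=\langle u_j,\rho(Z_j)\rangle,\nonumber\\
h(Z;\xi)=H(c(Z);\xi)+\frac12\sum_j(\|Z_j\|-2\omega_j)_+^2,\qquad\bar h=\E h(\cdot\,;\xi),\label{eq:h}
\end{gather}
with $\rho(0)=0$. We write $b_K(Z)$ for the last coordinate of $c(Z)$.

\subsection{The Decentralized Method}\label{sec:alg}
Algorithm~\ref{alg:1} is a two-timescale descent ascent method. In \emph{dual mode}, only the dual gradient is estimated recursively. In \emph{full mode}, both gradients are. All clients hold the same iterate and compute exact averages along a spanning tree, which takes $O(\operatorname{diam}G)$ rounds per iteration.

\begin{algorithm}[t]
\caption{Descent ascent with partial or full variance reduction}\label{alg:1}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $z_0$, a mode, and integers $T,\tau,S_0,S_1,S_x$. Set $\eta=1/(2000\kappa^3)$.
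\FOR{$t=0,\dots,T-1$}
\STATE If $\tau$ divides $t$, let $G_t$ be the average of $\nabla f^i(z_t;\xi)$ over $S_0$ new samples per client.
\STATE Otherwise, let $G_t$ be $G_{t-1}$ plus the average of $\nabla f^i(z_t;\xi)-\nabla f^i(z_{t-1};\xi)$ over $S_1$ new samples per client.
\STATE Let $v_t$ be the $y$-part of $G_t$. In full mode, let $w_t$ be its $x$-part. In dual mode, let $w_t$ be the average of $\nabla_xf^i(z_t;\xi)$ over $S_x$ further new samples per client.
\STATE $x_{t+1}=x_t-\eta w_t$ and $y_{t+1}=y_t+v_t/4$.
\ENDFOR
\STATE \textbf{Output:} $z_t$, for $t$ uniform in $\{0,\dots,T-1\}$.
\end{algorithmic}
\end{algorithm}

\section{Complexity Analysis}
We first state three lemmas and then the main results. The proofs are in the Appendix.

\begin{lemma}\label{lem:3}
There are universal constants $\ell\ge1$ and $q_0\ge32$ such that the following hold for $q\ge q_0$, for both types, and for all unit vectors $u_j$.
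\begin{itemize}
\item[(a)] $\bar h$ is $\ell$-smooth, and $\bar h(0)-\inf\bar h\le17K$.
\item[(b)] The variances of $\nabla_Ah$ and $\nabla_Bh$ are at most $2q$ and $\ell^2$, respectively.
\item[(c)] Conditions $AA$, $BB$ and $BA$ hold in mean square with constant $\ell$. Moreover, $AA$ holds samplewise for type I, and $BB$ holds samplewise for type II.
\item[(d)] If $b_K(Z)<\frac12$, then $\|\nabla\bar h(Z)\|\ge\frac15$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:4}
Let the $u_j$ be independent and uniform on the sphere, and let $D=\lceil CN\varrho^2\log(qNK)\rceil$ with $C$ sufficiently large. If an algorithm makes at most $qK/32$ calls to $h$, its output satisfies $b_K(\hat Z)<\frac12$ with probability at least $\frac12$.
\end{lemma}

The upper bounds use the Lyapunov function $\Omega_t=P(x_t)+U(z_t)/\kappa$. The envelope has upper curvature $O(1)$, whereas $F$ may have curvature of order $\kappa$. This is why primal noise costs no factor of $\kappa$.

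\begin{lemma}\label{lem:5}
Let Assumptions \ref{a:1}--\ref{a:3} hold with $L=1$, and let $z_0$ be a possibly random start with $\E[F(x_0)-F^*+U(z_0)]\le\Delta_0$. Let $0<\alpha^2\le\Delta_0$ and $\beta=\alpha/(100\kappa)$. Suppose that, for some $\Lambda\ge1$ and all $i,z,z'$,
\begin{align}\label{eq:mod}
\E\|\Pi(\nabla\mathcal N^i(z)-\nabla\mathcal N^i(z'))\|^2\le\Lambda^2\|z-z'\|^2+\beta^2,
\end{align}
where $\Pi$ extracts the $y$-part in dual mode and is the identity in full mode. With suitable parameters, the output of Algorithm~\ref{alg:1} satisfies $\E[\|\nabla P\|^2+\kappa U]\le\alpha^2$ after
\begin{align}\label{eq:cost}
O\Big(\frac{\Delta_0\sigma^2}{\alpha^4}+\frac{\kappa^4\Lambda\Delta_0\sigma}{\alpha^3}+\frac{\kappa^2\sigma^2+m\kappa^3\Delta_0}{\alpha^2}\Big)
\end{align}
calls. The first term is absent in full mode.
\end{lemma}

\begin{theorem}\label{th:1}
There is a universal $c_0>0$ such that the following holds for every $m$, every graph, $\kappa\ge4$ and $0<\epsilon\le c_0\min\{\sigma,\sqrt{L\Delta}\}$. Choose one of the four conditions to be missing, and put
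\[
Q=c_0\frac{L\Delta\sigma^2}{\epsilon^4}\ \text{ if it is $xx$ or $xy$},\qquad
Q=c_0\frac{\kappa L\Delta\sigma^2}{\epsilon^4}\ \text{ if it is $yx$ or $yy$}.
\]
For every algorithm making at most $Q$ calls, there is an instance with $\E\|\nabla F(\hat x)\|>\epsilon$ that satisfies Assumptions \ref{a:1}--\ref{a:4} and has these properties.
\begin{itemize}
\item[(a)] All clients have the same distribution, $f$ is $\mu$-strongly concave in $y$, and the dimensions are polynomial in $\kappa$, $\sigma/\epsilon$ and $L\Delta/\epsilon^2$.
\item[(b)] If a cross condition is missing, the other three hold in mean square, and either one of $xx$ and $yy$ can be required to hold samplewise.
\item[(c)] If a diagonal condition is missing, the other three hold samplewise.
\end{itemize}
\end{theorem}

For the upper bounds, we collect the terms of lower order in
\[
Q_0=\frac{L\Delta\sigma}{\epsilon^3}+\frac{\sigma^2+mL\Delta}{\epsilon^2}.
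\]

\begin{theorem}\label{th:2}
Let Assumptions \ref{a:1}--\ref{a:4} hold, let $\epsilon^2\le L\Delta$, and let $yx$ and $yy$ hold in mean square. Two runs of Algorithm~\ref{alg:1} in dual mode find an $\epsilon$-stationary point with $O(L\Delta\sigma^2\epsilon^{-4}+\kappa^9Q_0)$ calls, divided equally among the clients.
\end{theorem}

\begin{theorem}\label{th:3}
Let Assumptions \ref{a:1}--\ref{a:4} hold, let $\epsilon^2\le L\Delta$, and let $xx$ and $yy$ hold in mean square. With $\gamma$ as in Lemma~\ref{lem:2}, Algorithm~\ref{alg:1} in full mode finds an $\epsilon$-stationary point with $O(\gamma\kappa^7Q_0\log(2+\kappa\sigma/\epsilon))$ calls.
\end{theorem}

\begin{corollary}\label{cor:1}
Fix $L,\mu,\sigma,\Delta,m$ with $\kappa\ge4$, and let Assumptions \ref{a:1}--\ref{a:4} hold. Assume each of the four conditions samplewise, in mean square, or not at all. As $\epsilon\to0$, the worst-case complexity over all dimensions is $O(\epsilon^{-3}\log(1/\epsilon))$ if
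\begin{itemize}
\item[(i)] all four are assumed, or
\item[(ii)] both diagonal conditions are assumed samplewise, or
\item[(iii)] both diagonal conditions are assumed, and one cross condition is assumed samplewise.
\end{itemize}
In every other case it is $\Theta(\epsilon^{-4})$.
\end{corollary}

\begin{remark}
Suppose that exactly one of $xx$ and $xy$ is missing and the rest hold in mean square. For $\kappa\ge4$ and $\epsilon$ small in terms of the other parameters, Theorems \ref{th:1} and \ref{th:2} give the complexity $\Theta(L\Delta\sigma^2\epsilon^{-4})$ with universal constants. We have not optimized the powers of $\kappa$ in the other terms.

If $yx$ or $yy$ is missing, our lower bound has the order that SAPD+ \cite{sapd} attains for strongly concave duals, under its own criterion, with none of the four conditions. For general PL duals, a factor $\kappa$ remains between our lower bound and the upper bound of \cite{yang}. We do not close this gap.
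\end{remark}

\begin{remark}
With the other parameters fixed, Theorem~\ref{th:3} shows that an $\epsilon^{-4}$ lower bound under both diagonal conditions requires $\max\{d,p\}$ of order at least $\epsilon^{-4}$, up to logarithms. Our instances have larger polynomial dimension, and we do not claim that the exponent $1/4$ in Theorem~\ref{th:3} is optimal.
\end{remark}

\begin{remark}\label{rem:3}
Higher moments do not help. For any finite $M\ge2$, Theorem~\ref{th:1} remains true for type I instances when the $L^2$ norm in \eqref{eq:uv} is replaced by the $L^M$ norm. Only the dimension changes (Appendix~\ref{app:3}). Thus a missing cross condition costs a power of $\epsilon$ under any finite-moment form of the other three, but at most a logarithm when the diagonal conditions hold samplewise.
\end{remark}

\section{Conclusion}
We studied which Lipschitz conditions on the samples make variance reduction possible in nonconvex-PL minimax optimization. In high dimension, losing any one of the four mean-square conditions returns the complexity to order $\epsilon^{-4}$. The optimal leading term is then free of $\kappa$ if the lost condition concerns the primal gradient, and at least linear in $\kappa$ if it concerns the dual gradient. The exact power of $\kappa$ for PL duals in the second case, and the exact dependence on the dimension, are not determined here.

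\appendix
\section{Appendix}
We begin with a lemma on the gates $\chi_k$. It is applied to scalars to obtain samplewise bounds, and to elements of $L^2$ to obtain mean-square bounds.

\begin{lemma}\label{lem:gate}
Let $g_1,\dots,g_K$ be elements of a Hilbert space with norms at most $M_0$, and let $W(b)=\sum_k\chi_k(b)g_k$. For all $b,o\in\R^K$,
\[
\|W\|\le M_0,\qquad\sum_l\|\partial_lW\|^2\le CM_0^2,\qquad\sum_l\Big\|\sum_{l'}o_{l'}\partial_{l'}\partial_lW\Big\|^2\le CM_0^2\|o\|^2.
\]
\end{lemma}
\begin{proof}
Toss independent coins $0,\dots,K$ with success probabilities $\psi_l=\psi(b_l)$, so that coin $0$ always succeeds. Then $\chi_k$ is the probability that the last success is coin $k-1$. This gives $\sum_k\chi_k\le1$ and the first bound.

Put $g_{K+1}=0$. As a function of the $\psi_l$, $W$ is affine in each, and
\[
\partial W/\partial\psi_l=\pi_l(g_{l+1}-\bar g_l),\qquad\pi_l=\prod_{j>l}(1-\psi_j).
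\]
Here $\bar g_l$ is a convex combination of $g_1,\dots,g_l$ whose weights depend only on earlier coins. This derivative has norm at most $2M_0\pi_l$. For $l<l'$, the mixed derivative has norm at most $2M_0\pi_{l,l'}$, where $\pi_{l,l'}=\prod_{j>l,\,j\ne l'}(1-\psi_j)$.

The sums $\sum_l\psi_l\pi_l$ and $\sum_{l<l'}\psi_l\psi_{l'}\pi_{l,l'}$ are at most $1$. Indeed, their terms are the probabilities of disjoint events that specify the last success or the last two successes. Also $(\psi')^2\le C\psi$, because $\psi\ge0$ and $\psi''$ is bounded. The chain rule now gives
\[
\sum_l\|\partial_lW\|^2\le CM_0^2,\qquad\sum_{l\ne l'}\|\partial_l\partial_{l'}W\|^2\le CM_0^2,\qquad\|\partial_l^2W\|\le CM_0.
\]
For the last claim, separate the term $l'=l$ and apply Cauchy--Schwarz to the others.
\end{proof}

\subsection{Proof of Lemma \ref{lem:3} and Remark \ref{rem:3}}\label{app:3}
This proof and that of Lemma~\ref{lem:4} work for every multiple $N$ of $q$ with $N\ge q^6$.

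\emph{Step 1: the chain.} We have $|s|\le4$, $\|\nabla s\|\le1$ and $\|\nabla^2s\|\le C$. Each $a_k$ and each $b_k$ occurs in at most two of the products in $H$. Therefore $-16K\le H\le0$, $\|\nabla H\|\le C\sqrt K$ and $\|\nabla^2H\|\le C$. All factors are nonnegative and nondecreasing, so
\begin{align}\label{eq:mono}
\frac{\partial H}{\partial a_{kj}}\le-\frac{\psi(b_{k-1})\phi'(\sqrt Na_{kj})}{\sqrt N}\le0,\qquad
\frac{\partial H}{\partial b_k}\le-\psi(s(a_k))\phi'(b_k)\le0.
\end{align}

\emph{Step 2: the noise of one link.} The mask satisfies $\E\zeta=0$, $|\zeta_j|\le q$, $\|\zeta\|_1\le2N$ and $\|\zeta\|^2\le qN$. Independence of the groups gives $\E\langle\zeta,o\rangle^2\le q\|o\|^2$ for fixed $o$. Moreover,
\[
\partial_jn=\frac{\zeta_j}{\sqrt N}\phi'(\sqrt Nv_j/q),\qquad
\nabla^2n=\operatorname{diag}\Big(\frac{\zeta_j}q\phi''(\sqrt Nv_j/q)\Big).
\]
Hence, for every fixed $v$ and $o$,
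\begin{align}\label{eq:n}
|n|\le8q,\quad\|\nabla n\|\le\sqrt q,\quad\|\nabla^2n\|\le C,\quad
\E n^2\le\frac{16q^3}N,\quad\E\langle\nabla n,o\rangle^2\le\frac qN\|o\|^2.
\end{align}

For type II, differentiation gives $|r|\le12$, $\|\nabla r\|\le\sqrt q+1$ and $\|\nabla^2r\|\le Cq$. If $|n(v;\xi)|<2$, then $|s+n|<6$ near $v$, so $r=n$ near $v$. By Chebyshev's inequality, this fails with probability at most $4q^3/N$. Thus, for both types,
\begin{align}\label{eq:rn}
\E\big[|r-n|^2+\|\nabla(r-n)\|^2+\|\nabla^2(r-n)\|^2\big]\le Cq^5/N\le C/q.
\end{align}
Since $\E n=0$, it follows that $|\E r|+\|\nabla\E r\|\le Cq^{-1/2}$.

\emph{Step 3: the noise of the chain.} Since $\sum_k\chi_k\le1$, we have $\|\nabla_aR\|\le\sqrt q+1\le\sqrt{2q}$. The matrix $\nabla^2_{aa}R$ is block diagonal, with blocks $\chi_k\nabla^2r(a_k;\xi)$. By \eqref{eq:n} and \eqref{eq:rn}, $\|\nabla^2_{aa}R\,o\|_{L^2}\le C\|o\|$. For type I this bound holds for every sample.

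Apply Lemma~\ref{lem:gate} in $L^2$ with $g_k=r(a_k;\xi)$. It gives $\|\nabla_bR\|_{L^2}\le C$ and $\|\nabla^2_{bb}R\,o\|_{L^2}\le C\|o\|$. Its scalar version gives $\|\nabla_bR\|\le Cq$ for every sample, which justifies the choice of $\varrho$. For type II, the scalar version also gives $\|\nabla^2_{bb}R\|\le C$, because $|r|\le12$.

The derivative of $\nabla_bR$ in a fixed direction $o=(o_1,\dots,o_K)$ of the $a$-block is $\nabla W$, with $g_k=\langle\nabla r(a_k;\xi),o_k\rangle$. By \eqref{eq:n} and \eqref{eq:rn}, $\|g_k\|_{L^2}\le C\|o\|$. So this derivative also has $L^2$ norm at most $C\|o\|$.

Integrating along segments with Minkowski's inequality proves the analogue of (c) for $H(\cdot\,;\xi)$. By Jensen's inequality, the $aa$, $bb$ and $ba$ blocks of $\nabla^2\E R$ are bounded by $C$. The fourth block is the transpose of the third, so $\E R$ is $C$-smooth. Finally, Step 2 and Lemma~\ref{lem:gate} with $g_k=\E r(a_k;\xi)$ give
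\begin{align}\label{eq:bias}
|\E R|+\|\nabla\E R\|\le Cq^{-1/2}.
\end{align}

\emph{Step 4: the embedding.} The map $\rho$ is the identity on the ball of radius $\varrho$, and $\|\rho\|\le2\varrho$. Its Jacobian has eigenvalues of the form $\phi'(t)$ and $\phi(t)/t$, which lie in $[0,1]$. The Jacobian is $C/\varrho$-Lipschitz, independently of $D$. Hence $Z\mapsto c(Z)$ is $1$-Lipschitz, respects the two blocks, and has a $C/\varrho$-Lipschitz Jacobian. The penalty in \eqref{eq:h} is deterministic, nonnegative, $1$-smooth and zero at the origin.

Since $\|\nabla H(\cdot\,;\xi)\|\le\varrho$, the chain rule gives
\[
\|\nabla_Ah(Z;\xi)-\nabla_Ah(Z';\xi)\|\le\|\nabla_aH(c(Z);\xi)-\nabla_aH(c(Z');\xi)\|+C\|Z-Z'\|.
\]
The same holds for $B$ and for the mean function. The variances do not increase. Together with \eqref{eq:bias}, this proves (a), (b) and (c) for large $q_0$.

\emph{Step 5: the gradient bound.} Let $h_0$ be the function \eqref{eq:h} with $H$ in place of $H(\cdot\,;\xi)$. By \eqref{eq:bias}, it suffices to prove $\|\nabla h_0(Z)\|\ge\frac14$. Suppose otherwise. Then each penalty gradient has norm below $\varrho-2$, so $\|Z_j\|\le\varrho$ for all $j$. Consequently $c_j=\langle u_j,Z_j\rangle$, and
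\[
\nabla_{Z_j}h_0=H_ju_j+\delta_jZ_j,\qquad H_j=\partial_jH(c)\le0,\qquad\delta_j=(1-2\omega_j/\|Z_j\|)_+.
\]
Call $j$ a \emph{witness} if either $c_j<-3\omega_j$, or both $-3\omega_j\le c_j\le\omega_j$ and $H_j\le-\omega_j$. Every witness satisfies $\|\nabla_{Z_j}h_0\|\ge\frac{\sqrt3}2\omega_j$, by the following three cases.
\begin{itemize}
\item If $c_j<-3\omega_j$, then $\delta_j\ge\frac13$, so the component along $u_j$ is at most $-\omega_j$.
\item If $-3\omega_j\le c_j\le0$, or if $\delta_j=0$, that component is at most $H_j\le-\omega_j$.
\item Otherwise $0<c_j\le\omega_j$ and $\|Z_j\|>2\omega_j$. The component orthogonal to $Z_j$ then has norm at least $\frac{\sqrt3}2|H_j|$.
\end{itemize}

Write $c=(a,b)$. Take the first entry below $\frac12$ in the list $s(a_1),b_1,\dots,s(a_K),b_K$. It exists because $b_K<\frac12$. If it is $b_k$, then $b_k$ is a witness by \eqref{eq:mono}. If it is $s(a_k)$, then every coordinate with $a_{kj}\le N^{-1/2}$ is a witness by \eqref{eq:mono}. There are more than $N/10$ such coordinates, since otherwise $s(a_k)\ge\frac9{10}-\frac4{10}=\frac12$. In both cases $\|\nabla h_0\|^2\ge\frac3{40}>\frac1{16}$, a contradiction. This proves (d).

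\emph{Higher moments.} Consider type I and the two derivatives of $\nabla_bR$ in Step 3, in a unit direction. By \eqref{eq:n} and Lemma~\ref{lem:gate}, they are bounded by $Cq$ for every sample and have second moments at most $C^2q^3/N$. Their $M$-th moments are therefore at most $C^Mq^{M+1}/N$, which is at most $C^M$ once $N\ge q^{M+1}$. Step 4 and the lifting below preserve $L^M$ bounds by Minkowski's inequality. This proves Remark~\ref{rem:3}. \qed

\subsection{Proof of Lemma \ref{lem:4}}
Condition on the internal randomness of the algorithm and on all samples, drawn in advance. Pad the run to exactly $qK/32$ calls, and split it into $K$ stages of $q/32$ calls. For a call $t$ in stage $k$, let $\mathcal S_t$ consist of
\begin{itemize}
\item all coordinates of $a_l$ and $b_l$ with $l<k$, and
\item all coordinates $a_{kj}$ such that $j$ lies in a sample used in stage $k$, up to and including call $t$.
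\end{itemize}
Put $\mathcal S_0=\emptyset$. These sets increase with $t$ and never contain $b_K$. In stage $k$ they contain at most $(q/32)(N/q)=N/32$ coordinates of $a_k$.

Let $\xi_t$ be the sample of call $t$. We claim that on the open set
\[
\mathcal O_t=\{c:\ |c_j|<\omega_j/16\text{ for all }j\notin\mathcal S_t\},
\]
the function $H(c;\xi_t)$ does not depend on the coordinates outside $\mathcal S_t$. On this set, $\psi(b_l)=0$ for $l\ge k$. Also $s(a_l)\le\frac4{32}+\frac1{16}<\frac14$ for $l\ge k$. Hence $\chi_k=\psi(b_{k-1})$ and $\chi_l=0$ for $l>k$. The only remaining term that can involve coordinates outside $\mathcal S_t$ is
\[
-\psi(b_{k-1})\big(4+s(a_k)+r(a_k;\xi_t)\big).
\]
This term depends on $a_k$ only through $s+n$. A coordinate of $a_k$ outside $\mathcal S_t$ is not in $\xi_t$, so it cancels in $s+n$. The claim follows.

Consider a simulated run, in which call $t$ is answered using \eqref{eq:h} with $c_j$ replaced by $0$ for $j\notin\mathcal S_t$. In this run, the query $Z^t$ and the set $\mathcal S_t$ are determined by the vectors $u_j$ with $j\in\mathcal S_{t-1}$. By induction, conditionally on the vectors revealed so far, the others remain independent and uniform. Since $\|\rho\|\le2\varrho$, concentration on the sphere gives, for $j\notin\mathcal S_t$,
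\[
\Pr\big(|c_j(Z^t)|\ge\omega_j/16\mid\text{past}\big)\le2\exp\big(-D/(2048N\varrho^2)\big).
\]
The same bound holds for $b_K(\hat Z)$. There are at most $(qK/32+1)(N+1)K$ such events, so with probability at least $\frac12$ none occurs. In that case $c(Z^t)\in\mathcal O_t$ for all $t$. The simulated values and gradients then equal the true ones, the two runs coincide, and $b_K(\hat Z)<\frac1{16}$. \qed

\subsection{Proof of Theorem \ref{th:1}}
\emph{The instance.} Split $Z$ into a part $Z'$ carried by the primal variable and a part $Z''$ carried by the dual variable, and choose $\theta$, as follows.
\[
\begin{array}{c|cccc}
\text{missing condition}&xx&xy&yx&yy\\\hline
Z'&(A,B)&A&B&\text{empty}\\
Z''&\text{an unused scalar}&B&A&(A,B)\\
\theta&1&1&\sqrt\kappa/2&\sqrt\kappa/2
\end{array}
\]
Put $\nu=L/(4\theta^2)$ and $\lambda=30\epsilon/\theta$. Since $\kappa\ge4$, we have $\theta\ge1$ and $\nu\ge\mu$. Let $q$ be the largest multiple of $32$ not exceeding $\sigma^2/(3\lambda^2)$, and let $K=\lfloor\nu\Delta/(34\ell\lambda^2)\rfloor$. For small $c_0$, we have $q\ge\max\{q_0,\ell^2\}$, $K\ge1$ and $30\ell\epsilon\le\sigma$. Moreover,
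\[
qK/32=\Omega\big(\theta^2L\Delta\sigma^2/\epsilon^4\big),
\]
so $qK/32\ge Q$ after decreasing $c_0$ if necessary. With $x=(x',x'')$, give every client the sample function
\[
f(x,y;\xi)=g(\theta x',y;\xi)-\nu\|y-\theta x''\|^2,\qquad
g(Z;\xi)=\frac{\ell\lambda^2}\nu\,h\Big(\frac{\nu Z}{\ell\lambda};\xi\Big).
\]
Write $\bar g=\E g$. The scaling multiplies gradients by $\lambda$, and it turns the constant $\ell$ in Lemma~\ref{lem:3}(a),(c) into $\nu$.

\emph{The assumptions.} Since $\bar g$ is $\nu$-smooth, $f$ is $\nu$-strongly concave in $y$, which gives Assumption~\ref{a:3}. Every Lipschitz bound inherited from $g$, combined with the quadratic term, has constant at most $3\theta^2\nu\le L$. This gives Assumption~\ref{a:1}.

The only condition absent from Lemma~\ref{lem:3}(c) is $AB$. It becomes $xy$ in the second column of the table and $yx$ in the third. Choosing type I or type II therefore gives (b). In the first and last columns, the noise depends on a single block, which gives (c).

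The block that carries $A$ has gradient variance at most $\lambda^2(2q+\ell^2)\le\sigma^2$. Here we use that $\theta=1$ when this block is $x$. The other block has variance at most $\theta^2\lambda^2\ell^2\le\sigma^2$. This gives Assumption~\ref{a:2}.

Let $\Gamma_0=\bar g(0)-\inf\bar g$, so that $\Gamma_0\le17K\ell\lambda^2/\nu\le\Delta/2$. Smoothness gives
\[
F(0)-f(0,0)\le\frac{\|\nabla\bar g(0)\|^2}{2\nu}\le\Gamma_0.
\]
Taking $y=\theta x''$ gives $F(x)\ge\inf\bar g$. Thus $F(0)-F^*\le2\Gamma_0$, and Assumption~\ref{a:4} holds.

\emph{Non-stationarity.} The maximizer satisfies $2\nu(y^*-\theta x'')=\nabla_{Z''}\bar g(\theta x',y^*)$. Hence $\nabla F(x)=\theta\nabla\bar g(\theta x',y^*)$, and
\[
\|\nabla\bar g(\theta x)\|\le\|\nabla\bar g(\theta x',y^*)\|+\nu\|y^*-\theta x''\|\le\frac3{2\theta}\|\nabla F(x)\|.
\]
Each call to $f$ can be simulated with one call to $h$. By Lemmas \ref{lem:4} and \ref{lem:3}(d), with probability at least $\frac12$ we have $\|\nabla\bar g(\theta\hat x)\|\ge\lambda/5$, and then $\|\nabla F(\hat x)\|\ge4\epsilon$. So $\E\|\nabla F(\hat x)\|\ge2\epsilon$ on average over the $u_j$, and therefore for some fixed choice of them. The dimensions are $O(NKD)$, which is polynomial in $q$ and $K$. \qed

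\subsection{Proof of Lemma \ref{lem:2}}
Drop the index $i$. The noise $\mathcal N$ satisfies the diagonal conditions with constant $2$, in the same sense as the samples do. For fixed $y$ and $o\in\R^p$, put
\[
\Gamma_o(x)=\mathcal N(x,y+2o)-2\mathcal N(x,y+o)+\mathcal N(x,y).
\]
Condition $yy$ gives $\|\Gamma_o(x)\|_{L^2}\le2\|o\|^2$ for every $x$. Condition $xx$ shows that $\nabla\Gamma_o$ is $8$-Lipschitz in $L^2$. We claim that
\begin{align}\label{eq:landau}
\|\nabla\Gamma_o(x)\|_{L^2}\le8\gamma\|o\|.
\end{align}

In the samplewise case, both bounds hold for each sample. Then $\|\nabla\Gamma_o\|^2\le16(\Gamma_o-\inf\Gamma_o)\le64\|o\|^2$, which proves the claim.

In the mean-square case, let $X$ be a standard Gaussian vector in $\R^d$, and let $t>0$. By Fubini's theorem, $\Gamma_o(x+tX)$ and its gradient are square integrable in $X$ for almost every sample. Gaussian integration by parts gives
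\[
\nabla\Gamma_o(x)=\E_X\big[\nabla\Gamma_o(x)-\nabla\Gamma_o(x+tX)\big]+t^{-1}\E_X\big[X\,\Gamma_o(x+tX)\big].
\]
Bessel's inequality gives $\|\E_X[X\Gamma_o]\|^2\le\E_X\Gamma_o^2$. Hence $\|\nabla\Gamma_o(x)\|_{L^2}\le8t\sqrt d+2\|o\|^2/t$. Taking $t=\|o\|/(2d^{1/4})$ proves \eqref{eq:landau}.

Let $J(o)=\nabla_x\mathcal N(x,y+o)-\nabla_x\mathcal N(x,y)$. Then $J(2o)-2J(o)=\nabla\Gamma_o(x)$, so
\[
J(o)=2^{-k}J(2^ko)-\sum_{j=0}^{k-1}2^{-j-1}\nabla\Gamma_{2^jo}(x).
\]
Assumption~\ref{a:2} and \eqref{eq:landau} give $\|J(o)\|_{L^2}\le2^{1-k}\sigma+4k\gamma\|o\|$. Exchanging $x$ and $y$ gives the same bound for the other cross difference. Adding the two diagonal differences completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:5}}
Choose
\begin{gather*}
T=\Big\lceil\frac{5\cdot10^4\kappa^3\Delta_0}{\alpha^2}\Big\rceil,\qquad
S_0=\Big\lceil\frac{\sigma^2}{m\beta^2}\Big\rceil,\qquad
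S_1=\Big\lceil\frac{\Lambda\sigma}{m\beta}\Big\rceil,\\
\tau=\Big\lceil\frac{mS_1}{\Lambda^2}\Big\rceil,\qquad
S_x=\Big\lceil\frac{\sigma^2}{m\kappa^3\alpha^2}\Big\rceil.
\end{gather*}
The number of calls is at most $m(\lceil T/\tau\rceil S_0+2TS_1+TS_x)$, where the last term occurs only in dual mode. Since $\tau\ge\sigma/(\Lambda\beta)$, this gives \eqref{eq:cost}.

\emph{Estimation error.} Write $v_t=\nabla_yf(z_t)+e^y_t$ and $w_t=\bar w_t+\vartheta_t$, where $\bar w_t=\nabla_xf(z_t)+e^x_t$. In full mode, $\vartheta_t=0$. In dual mode, $e^x_t=0$, and $\vartheta_t$ has mean zero and variance at most $\varsigma^2=\kappa^3\alpha^2$, conditionally on $z_t$ and $G_t$. Let $e_t=(e^x_t,e^y_t)$.

At a restart, $\E\|e_t\|^2\le2\beta^2$. Between restarts, the increments of $e_t$ are martingale differences. By \eqref{eq:mod}, their conditional variances are at most $(\Lambda^2\|z_t-z_{t-1}\|^2+\beta^2)/(mS_1)$. Since $\tau-1\le mS_1/\Lambda^2$,
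\begin{align}\label{eq:err}
\sum_{t<T}\E\|e_t\|^2\le\sum_{t<T}\E\|z_{t+1}-z_t\|^2+3T\beta^2.
\end{align}

\emph{One step.} Drop the index $t$, let $\delta x$ and $\delta y$ be the steps, and let $\E_t$ average over $\vartheta_t$. Smoothness of $F$ and $f$ gives
\[
U_{t+1}\le U+\langle\nabla_xU,\delta x\rangle-\langle\nabla_yf,\delta y\rangle+2\kappa\|\delta x\|^2+\|\delta y\|^2.
\]
By the PL inequality, the two terms in $\delta y$ add up to
\[
-\tfrac18\|\nabla_yf\|^2-\tfrac1{16}\|v\|^2+\tfrac18\|e^y\|^2\le-\frac U{4\kappa}-\|\delta y\|^2+\tfrac18\|e^y\|^2.
\]
By Lemma~\ref{lem:1}, $\E_t\langle\nabla_xU,\delta x\rangle\le U/(8\kappa)+12\kappa^2\eta^2\|\bar w\|^2$. Also $\E_t\|\delta x\|^2\le\eta^2(\|\bar w\|^2+\varsigma^2)$. Hence
\[
\E_tU_{t+1}\le U-\frac U{8\kappa}-\|\delta y\|^2+\tfrac18\|e^y\|^2+14\kappa^2\eta^2\|\bar w\|^2+2\kappa\eta^2\varsigma^2.
\]

Next, $\|\bar w-\nabla F\|^2\le12\kappa U+2\|e^x\|^2$, and Lemma~\ref{lem:1} gives $\langle\nabla P,\bar w\rangle\ge\frac14\|\nabla P\|^2-\|\bar w-\nabla F\|^2$. Therefore
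\[
\E_tP(x_{t+1})\le P(x_t)-\frac\eta4\|\nabla P\|^2+12\eta\kappa U+2\eta\|e^x\|^2+\eta^2(\|\bar w\|^2+\varsigma^2).
\]
Add $1/\kappa$ times the bound on $U_{t+1}$, and add and subtract $\E_t\|\delta x\|^2/\kappa$. The terms in $\bar w$ then total at most
\[
16\kappa\eta^2\|\bar w\|^2\le48\kappa\eta^2\big(4\kappa^2\|\nabla P\|^2+6\kappa U+\|e^x\|^2\big).
\]
With $\eta=1/(2000\kappa^3)$, we obtain
\[
\E\Omega_{t+1}\le\E\Big[\Omega_t-\frac\eta8\|\nabla P(x_t)\|^2-\frac{U(z_t)}{16\kappa^2}-\frac{\|z_{t+1}-z_t\|^2}\kappa+\frac{\|e_t\|^2}{8\kappa}\Big]+4\eta^2\varsigma^2.
\]

Sum over $t$, and use \eqref{eq:err}, $\Omega_T\ge F^*$ and $\E\Omega_0\le F^*+\Delta_0$. This gives
\[
\frac1T\sum_{t<T}\E\big[\|\nabla P(x_t)\|^2+\kappa U(z_t)\big]\le\frac{8\Delta_0}{\eta T}+\frac{3\beta^2}{\kappa\eta}+32\eta\varsigma^2\le(0.32+0.6+0.016)\alpha^2.
\]
The proof also applies conditionally when $f$ is itself random but fixed before the run, because the last bound is linear in the initial gap. \qed

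\subsection{Proofs of Theorems \ref{th:2} and \ref{th:3} and Corollary \ref{cor:1}}
\begin{proof}[Proof of Theorem \ref{th:2}]
Conditions $yx$ and $yy$ give \eqref{eq:mod} in dual mode with $\Lambda=\sqrt2$. Run Algorithm~\ref{alg:1} from the origin with $\Delta_0=2\Delta$ and $\alpha=\epsilon/2$, and call its output $(x_\circ,y_\circ)$. The cost is $O(\Delta\sigma^2\epsilon^{-4}+\kappa^4Q_0)$.

Run it again from $(x_\circ,y_\circ)$, on the sample functions
\[
\tilde f^i=\big(f^i+\|x-x_\circ\|^2\big)/3.
\]
These satisfy Assumptions \ref{a:1}--\ref{a:3} and \eqref{eq:mod}, with $L=1$ and condition number $3\kappa$. The function $3\tilde F=F+\|\cdot-x_\circ\|^2$ is $1$-strongly convex, with minimizer $x_\circ^+$. By Lemma~\ref{lem:1}, the expected sum of the two initial gaps is at most
\[
\tfrac13\E\big[\tfrac12\|\nabla F(x_\circ)\|^2+U(x_\circ,y_\circ)\big]\le\kappa^2\epsilon^2.
\]
Take $\Delta_0=\kappa^2\epsilon^2$ and $\alpha=\epsilon/(108\kappa)$. By \eqref{eq:cost} and $\epsilon^2\le\Delta$, the second run costs
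\[
O(\kappa^6\sigma^2\epsilon^{-2}+\kappa^9\sigma\epsilon^{-1}+m\kappa^7)=O(\kappa^9Q_0).
\]

Let $\hat x$ be its output, and let $X=3\nabla\tilde F(\hat x)$. Lemma~\ref{lem:1}, applied to $\tilde f$, gives $\E\|X\|\le18\kappa\alpha=\epsilon/6$. Strong convexity gives $\|\hat x-x_\circ^+\|\le\|X\|$. Hence
\[
\|\nabla F(\hat x)\|\le\|X\|+2\|\hat x-x_\circ^+\|+2\|x_\circ^+-x_\circ\|\le3\|X\|+\|\nabla P(x_\circ)\|.
\]
The right-hand side has expectation at most $\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:3}]
Take $\Delta_0=2\Delta$ and $\alpha=\epsilon/(2\kappa)$. Lemma~\ref{lem:2}, with $k=\lceil\log_2(2+6\sigma/\beta)\rceil$, gives \eqref{eq:mod} in full mode with $\Lambda=O(\gamma\log(2+\kappa\sigma/\epsilon))$. Lemma~\ref{lem:5} bounds the cost by $O(\kappa^7\Lambda Q_0)$, and $\|\nabla F\|\le2\kappa\|\nabla P\|$ gives the accuracy.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:1}]
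In case (i), \eqref{eq:mod} holds in full mode with $\Lambda=2$, and we conclude as in the preceding proof. Case (ii) is Theorem~\ref{th:3} with $\gamma=1$.

For case (iii), either samplewise cross condition gives
\[
|f^i(x',y';\xi)-f^i(x,y';\xi)-f^i(x',y;\xi)+f^i(x,y;\xi)|\le L\|x'-x\|\,\|y'-y\|.
\]
Passing to directional derivatives yields the other cross condition, so (iii) reduces to (i).

In every remaining case, one of two things happens. Either a diagonal condition is missing, or a cross condition is missing, no cross condition is samplewise, and at most one diagonal condition is samplewise. Theorem~\ref{th:1}(c) or (b) then gives $\Omega(\epsilon^{-4})$.

For the matching upper bound, run Algorithm~\ref{alg:1} in full mode with $\tau=1$ and $\alpha=\epsilon/(2\kappa)$. Then \eqref{eq:err} holds without \eqref{eq:mod}, the rest of the proof of Lemma~\ref{lem:5} is unchanged, and the cost is $mTS_0=O(\epsilon^{-4})$.
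\end{proof}

\end{document}
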